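\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Eq}{\mathcal{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{The Worst-Case Value Gap in Stochastic Differential Games Involving
Impulse Controls with Isotropic Concave Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how far apart the upper and lower values can be in a
finite horizon zero-sum game with impulse controls on both sides and a BSDE
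payoff. The players may jump in any direction, at costs $c$ and $\chi$ that
are positive, continuous, concave functions of the jump length and constant
in time. The coefficients are bounded and Lipschitz, the generator does not
depend on $y$, and terminal impulses are unprofitable. When drift and
volatility do not depend on the state, we prove that the worst gap, per unit
Lipschitz constant of the payoff, is \textit{exactly the Lebesgue measure of}
$\{r:c(r)=\chi(r)\}$. The one exception is that of costs with a common finite
limit, for which it is infinite. For state-dependent dynamics the lower bound
persists and the upper bound holds up to a constant factor. Hence the game has
a value for all such payoffs if and only if this set is null and the costs
have no common finite limit. The HJBI equation then has a unique bounded
uniformly continuous viscosity solution.
\end{abstract}

\section{Introduction}

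Since the work of Fleming and Souganidis \cite{FS}, the usual way to show that
a zero-sum stochastic differential game has a value has been through its
Hamilton-Jacobi-Bellman-Isaacs (HJBI) equation. The upper and lower values,
defined with the strategies of Elliott and Kalton \cite{EK}, are shown to
solve the same equation, and a comparison principle makes them equal. Buckdahn
and Li \cite{BL} did this for payoffs given by a backward stochastic
differential equation (BSDE), using the backward semigroups of Peng
\cite{Peng}.

Cosso \cite{Co} treated games in which both players act by impulses, and Zhang
\cite{Zh} formulated them with a BSDE payoff. Player I, the maximizer, makes
jumps $\xi_i$ in a cone $U\subset\R^n$ at times $\tau_i$. Player II makes
jumps $\eta_l$ in a cone $V$ at times $\tau'_l$, and has priority in case of a
tie. With costs constant in time, the state and the net transfer between the
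players are
\begin{align}
X_s&=x+\int_t^s b(r,X_r)\dd r+\int_t^s\sigma(r,X_r)\dd W_r
+\sum_{\tau'_l\le s}\eta_l
+\sum_{\tau_i\le s}\xi_i\prod_{l}\one_{\{\tau_i\ne\tau'_l\}},\label{SDE}\\
\Theta_s&=\sum_{\tau'_l\le s}\chi(\eta_l)
-\sum_{\tau_i\le s}c(\xi_i)\prod_{l}\one_{\{\tau_i\ne\tau'_l\}}.\notag
\end{align}
The payoff is $J=Y_t$, where
\begin{equation}
Y_s=\Phi(X_T)+\Theta_T+\int_s^T f(r,X_r,Y_r,Z_r)\dd r-\int_s^T Z_r\dd W_r.
\label{BSDE}
\end{equation}

The known theorems on the equality of the upper and lower values $V^+$ and
$V^-$ tie the two costs together. Cosso assumes $V\subset U$ and, for some
$h>0$,
\begin{equation}
c(y_1+z+y_2)\le c(y_1)-\chi(z)+c(y_2)-h,\qquad y_1,y_2\in U,\ z\in V.
\label{cosso}
\end{equation}
Zhang assumes $U\subset V$ and requires (\ref{cosso}) for $z\in U$. El Asri
and Mazid \cite{EM} relax the time dependence allowed in \cite{Co}, and their
comparison theorem is quoted with (\ref{cosso}) in \cite{EZ}. Perninge
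\cite{P1,P2} allows state-dependent costs under a no-free-loop condition: a
sequence of impulses that returns near its starting point must have a net cost
bounded away from zero.

These conditions are restrictive. Let $U=V=\R^n$. Taking $y_1=y_2=0$ in
(\ref{cosso}) shows that both costs are bounded, which rules out proportional
costs. Taking $z=-y_2$ shows that player II can undo every impulse of player I
at a profit. The no-free-loop condition fails as soon as $c(\xi)=\chi(-\xi)$
for a single $\xi$. We know of no earlier work that says how far such
conditions can be weakened, or how large $V^+-V^-$ can be without them.

We answer both questions when $U=V=\R^n$ and the costs are positive,
continuous, concave functions of the jump length. Put
\begin{equation}
\Eq=\{r>0:c(r)=\chi(r)\},\qquad
\gamma=\begin{cases}+\infty&\text{if }c(\infty)=\chi(\infty)<\infty,\\
|\Eq|&\text{otherwise,}\end{cases}\label{gamma}
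\end{equation}
where $|\Eq|$ is Lebesgue measure. Thus $\Eq$ lists the lengths of the free
loops made of one jump by each player. The coefficients are bounded and
Lipschitz. Except in the third item below, $f$ does not depend on $y$, and
$\Phi$ makes terminal impulses unprofitable. We write $L_\Phi$ and $L_f$ for
the Lipschitz constants in $x$. Our contributions are the following.

\begin{itemize}
\item First, if $b$ and $\sigma$ do not depend on $x$, then for all $t<T$ and
all $x$,
\begin{equation}
\sup_{f,\Phi}\ \frac{\|V^+(t,x)-V^-(t,x)\|_{L^\infty(P)}}{L_\Phi+(T-t)L_f}
=\gamma .\label{main}
\end{equation}
The right side does not involve the dimension, the horizon or the noise, nor
the position of $\Eq$ or the order of contact of the costs on it.

\item Second, for any given $b$ and $\sigma$, the game has a value for all
$(f,\Phi)$ if and only if $\gamma=0$. For fixed plus proportional costs this
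means just that the two cost functions are different. Costs that agree on a
Cantor set of measure zero, and have no common finite limit, always give a
value. Costs that agree on a Cantor set of positive measure do not.

\item Third, the method of the lower bound gives a game with $U=[0,\infty)$
and $V=\R$ that satisfies assumptions (A1)--(A4) of \cite{Zh} and has no
value. So it is not enough to require (\ref{cosso}) for $z\in U$. This example
does not affect \cite{Co}.
\end{itemize}

For the upper bound we double the variables \cite{CIL} and move the maximum
point along optimal impulses, as in \cite{Co}. The new ingredient is a convex
penalty, built from $\Eq$, whose maximum points never lie on a free loop. The
price is that the two points may be a distance $|\Eq|$ apart. Penalties fitted
to an equation were used for another purpose, regularity, by Ishii and Lions
\cite{IL}. For the lower bound we find two periodic families of slabs. Each
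player, when he is the one using a strategy, can keep the state out of one
family at a bounded net cost. The families cover the space and overlap in a
width close to $|\Eq|$. The functions behind this construction are modelled on
the potentials of nested transport plans for concave costs; see McCann
\cite{Mc}.

Section \ref{sec2} fixes the notation. Section \ref{sec3} encloses both values
between two dynamic programming schemes. Section \ref{sec4} proves the upper
bound, for the game and for the HJBI equation. Section \ref{sec5} proves the
lower bound and deduces (\ref{main}), and Section \ref{sec6} concludes. One
lemma is proved in Appendix \ref{app}.

\section{Preliminaries and Notations}\label{sec2}

Let $W$ be a $d$-dimensional Brownian motion on $[0,T]$, with augmented
natural filtration $(\F_s)$. Let $U,V\subset\R^n$ be convex cones containing
$0$. We write $\|\cdot\|$ for the supremum norm and $C$ for a constant whose
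value may change. Inequalities between random variables hold almost surely.
For a bounded $\phi:\R^n\to\R$ set
\[
\M\phi(x)=\sup_{\xi\in U}[\phi(x+\xi)-c(\xi)],\qquad
\N\phi(x)=\inf_{\eta\in V}[\phi(x+\eta)+\chi(\eta)].
\]
Let $\K$ be the class of bounded $\phi$ with $\M\phi\le\phi\le\N\phi$. Our
assumptions are as follows.

\begin{description}
\item[(H1)] $b$ and $\sigma$ are bounded and continuous on $[0,T]\times\R^n$,
and Lipschitz in $x$ uniformly in $t$.

\item[(H2)] $c$ and $\chi$ are continuous. For some $h>0$ we have
$c,\chi\ge h$ and
\[
c(\xi+\xi')\le c(\xi)+c(\xi')-h,\qquad
\chi(\eta+\eta')\le\chi(\eta)+\chi(\eta')-h .
\]

\item[(H3)] $f=f(t,x,z)$ is bounded and continuous, with Lipschitz constants
$L_f$ in $x$ and $L_z$ in $z$. The function $\Phi$ belongs to $\K$ and has
Lipschitz constant $L_\Phi$.

\item[(H4)] $U=V=\R^n$, $c(\xi)=c(|\xi|)$ and $\chi(\eta)=\chi(|\eta|)$, where
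$c,\chi:[0,\infty)\to(0,\infty)$ are continuous and concave.
\end{description}

We put $\ell(t)=L_\Phi+(T-t)L_f$. Each of the inequalities $\phi\ge\M\phi$ and
$\phi\le\N\phi$ is preserved by translations, addition of constants, averages,
infima and suprema. By (H2),
\begin{equation}
\M\phi(x+\xi)\le\M\phi(x)+c(\xi)-h,\qquad
\N\phi(x+\eta)\ge\N\phi(x)-\chi(\eta)+h.\label{strict}
\end{equation}

Under (H4) both costs are nondecreasing. We then write $m=\min(c,\chi)$ and
$m_0=m\one_{(0,\infty)}$, and $m'$ is the right derivative of the concave
function $m$. Assumption (H2) holds with $h=m(0)$, and a bounded $\phi$
belongs to $\K$ exactly when $|\phi(x)-\phi(y)|\le m(|x-y|)$ for all $x,y$. A
supporting line of $c$ at a point where $c=m$ also supports $m$. This gives
the following fact, which holds equally for $\chi$:
\begin{equation}
\begin{array}{l}
\text{if $m$ is differentiable at $r>0$ and $c(r)=m(r)$,}\\
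\text{then $c$ lies below the tangent line of $m$ at $r$.}
\end{array}\label{tangent}
\end{equation}

\begin{definition}
An \emph{admissible control} of player I on $[t,T]$ is a sequence
$u=(\tau_i,\xi_i)$. The $\tau_i$ are nondecreasing stopping times with values
in $[t,T]\cup\{\infty\}$, each $\xi_i$ is $U$-valued and
$\F_{\tau_i}$-measurable, and $\sum_{\tau_i\le T}c(\xi_i)\in L^2$. Admissible
controls $v$ of player II are defined with $V$ and $\chi$.
\end{definition}

\begin{definition}
Two controls \emph{agree before} a stopping time $\tau$ if they have the same
impulses at all times $s<\tau$. A \emph{strategy} $\alpha$ of player I maps
admissible controls of player II to admissible controls of player I, and
preserves agreement before every $[t,T]$-valued stopping time. Strategies
$\beta$ of player II are defined symmetrically.
\end{definition}

With $X_{t-}=x$, $\Theta_{t-}=0$ and $J$ given by (\ref{BSDE}), the values are
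\[
V^-(t,x)=\operatorname*{ess\,inf}_\beta\operatorname*{ess\,sup}_u
J(t,x;u,\beta(u)),\quad
V^+(t,x)=\operatorname*{ess\,sup}_\alpha\operatorname*{ess\,inf}_v
J(t,x;\alpha(v),v).
\]
We shall not need to know that they are deterministic. An impulse is
\emph{executed} unless the priority rule in (\ref{SDE}) discards it.

\begin{remark}
In \cite{Co,Zh} only the number of impulses is required to be integrable. As
in \cite{P2}, we ask for a square integrable total cost, so that (\ref{BSDE})
is a standard BSDE. We exclude $y$ from the generator in (H3) because
otherwise the costs already paid enter $f$, and $X$ alone no longer describes
the position of the game.
\end{remark}

Given a progressive process $X$, stopping times $\tau\le\theta$ and
$\zeta\in L^2(\F_\theta)$, let $G^X_{\tau,\theta}[\zeta]$ be the value at
$\tau$ of the BSDE with generator $f(r,X_r,\cdot)$ and terminal value $\zeta$
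at $\theta$. This is Peng's backward semigroup; we omit $X$ when it is clear.
Let $X^{t,x}$ be the solution of (\ref{SDE}) without impulses. For bounded
uniformly continuous $\phi$, define the deterministic function
\[
S_{t,s}\phi(x)=G^{X^{t,x}}_{t,s}[\phi(X^{t,x}_s)].
\]
The next lemma collects standard consequences of uniqueness, linearization and
the Markov property for Lipschitz BSDEs; see \cite{KPQ}.

\begin{lemma}\label{bsde}
Assume \emph{(H1)} and \emph{(H3)}. The operators $G$ are monotone, compose
over adjacent intervals, and satisfy
$G_{\tau,\theta}[\zeta+\zeta']=G_{\tau,\theta}[\zeta]+\zeta'$ for
$\zeta'\in L^2(\F_\tau)$. For all $X,X',\zeta,\zeta'$ there is a probability
$Q$, with Girsanov kernel bounded by $L_z$, such that
\begin{equation}
G^X_{\tau,\theta}[\zeta]-G^{X'}_{\tau,\theta}[\zeta']\le
\E^Q\Big[\zeta-\zeta'+L_f\int_\tau^\theta|X_r-X'_r|\dd r\,\Big|\,\F_\tau\Big].
\label{lin}
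\end{equation}
For every $\F_t$-measurable initial state $\hat x$ and every stopping time
$\theta\in[t,s]$,
\begin{equation}
G_{t,\theta}\big[S_{\theta,s}\phi(X^{t,\hat x}_\theta)\big]
=S_{t,s}\phi(\hat x).\label{markov}
\end{equation}
\end{lemma}

Since $f$ is bounded, $G_{\tau,\theta}[\zeta]$ differs from
$\E[\zeta|\F_\tau]$ by at most $\|f\|\,\E[\theta-\tau|\F_\tau]$. From
(\ref{lin}) and the Cauchy-Schwarz inequality we get, for $a\ge0$,
\begin{equation}
G_{\tau,\theta}[\zeta+a\one_A]\le G_{\tau,\theta}[\zeta]
+Ca\,P(A|\F_\tau)^{1/2}.\label{small}
\end{equation}
Under any $Q$ as in the lemma, the drift and volatility of
$\Delta=X^{t,x}-X^{t,y}$ are bounded by a multiple of $|\Delta|$. Gronwall's
lemma gives
\begin{equation}
\begin{array}{c}
\E^Q|\Delta_s|\le e^{K(s-t)}|x-y|,\qquad
|\E^Q[\Delta_s-\Delta_t]|\le K(s-t)|x-y|,\\[3pt]
\E^Q|\Delta_s-\Delta_t|^2\le K(s-t)|x-y|^2 .
\end{array}\label{flow}
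\end{equation}
Here $K$ depends only on $T$, $L_z$ and the Lipschitz constants of $b$ and
$\sigma$. \emph{We take $K=0$ when $b$ and $\sigma$ do not depend on $x$.}

\section{Dynamic Programming on a Time Grid}\label{sec3}

Throughout this section we assume (H1)--(H3). The dynamic programming
principles of \cite{Co,Zh} are stated under (\ref{cosso}), so we use a
discrete recursion instead.

Fix $\varepsilon_1,\varepsilon_2\ge0$ and put
\[
\widehat\M\phi=\max(\phi,\M\phi-\varepsilon_1),\qquad
\widehat\N\phi=\min(\phi,\N\phi+\varepsilon_2),\qquad
\Pi=\widehat\N\,\widehat\M .
\]
Let $\K'$ be the class $\K$ for the costs $c+\varepsilon_1$ and
$\chi+\varepsilon_2$. By (\ref{strict}), $\psi=\widehat\M\phi$ satisfies
$\psi\ge\M\psi-\varepsilon_1$. The operator $\widehat\N$ preserves this
inequality and enforces the other one. So $\Pi$ maps bounded functions into
$\K'$, and it fixes $\K'$. It is monotone and commutes with constants and
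translations, so it increases neither Lipschitz constants nor uniform
distances. Moreover,
\begin{equation}
\widehat\N\phi\le\Pi\phi\le\widehat\M\phi.\label{between}
\end{equation}

On a uniform grid $t_i=i\delta$ of $[0,T]$, define the \emph{scheme}
$w=w^{\delta,\varepsilon_1,\varepsilon_2}$ by $w(T)=\Phi$ and
\[
\phi_i=S_{t_i,t_{i+1}}w(t_{i+1}),\quad w(t_i)=\Pi\phi_i,\quad
w(t)=S_{t,t_{i+1}}w(t_{i+1})\ \text{ for }t_i<t<t_{i+1}.
\]
Here $w(t)$ stands for $w(t,\cdot)$.

\begin{lemma}\label{reg}
The functions $w$ and $\phi_i$ are bounded by $C_0=\|\Phi\|+T\|f\|$, and
$w(t)$ is Lipschitz with constant $e^{K(T-t)}\ell(t)$. With $C$ independent of
$\delta,\varepsilon_1,\varepsilon_2$,
\[
\|\phi_i-w(t_i)\|\le C\sqrt\delta,\qquad
\|w(t)-w(s)\|\le C\sqrt{|t-s|+\delta}.
\]
\end{lemma}

\paragraph{Proof}
The uniform bound is clear. By (\ref{lin}) and (\ref{flow}),
\[
\operatorname{Lip}(S_{t,s}\phi)\le
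e^{K(s-t)}\big(\operatorname{Lip}\phi+L_f(s-t)\big),
\]
which gives the Lipschitz bound. We also have
\begin{equation}
\|S_{t,s}\phi-\phi\|\le C(1+\operatorname{Lip}\phi)\sqrt{s-t}.\label{step}
\end{equation}
Let $t_i<t_l$, and let $\psi\in\K'$ be a mollification of $w(t_l)$ at scale
$a=\sqrt{t_l-t_i}$. Then $\|\psi-w(t_l)\|\le Ca$, and It\^o's formula gives
$\|S_{t_q,t_{q+1}}\psi-\psi\|\le C\delta/a$. Since $\Pi\psi=\psi$,
\[
\|w(t_q)-\psi\|\le\|w(t_{q+1})-\psi\|+C\delta/a .
\]
Summing over $q$ yields $\|w(t_i)-w(t_l)\|\le Ca$. Together with (\ref{step})
this proves the remaining claims.\hfill$\Box$

\medskip
A player can guarantee the scheme in which his own cost is slightly overstated,
whether he uses a control or a strategy.

\begin{proposition}\label{sandwich}
For every $\varepsilon>0$ and all sufficiently small $\delta$,
\[
w^{\delta,\varepsilon,0}(t,x)-\varepsilon\le V^\pm(t,x)\le
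w^{\delta,0,\varepsilon}(t,x)+\varepsilon,\qquad (t,x)\in[0,T]\times\R^n .
\]
\end{proposition}

\paragraph{Proof}
We begin with the upper bound and write $w=w^{\delta,0,\varepsilon}$. Relabel
the grid so that $t=t_0<\dots<t_k=T$. If $t$ is not a grid point, add it and
set $\phi_0=w(t)$.

\emph{Step 1: a strategy $\beta$.} Let $a_i$ be the indicator that player II
executes an impulse at $t_i$. Let $o_i$ be the indicator that player I
executes one in $[t_i,t_{i+1})$. Fix positive integers
$n_1\ge4C_0/\varepsilon$ and $n_2$. Let $\iota$ be the first $i$ such that
$i=k$, or $\sum_{l<i}a_l=n_1$, or $\sum_{l<i}o_l=n_2$.

Player II acts only at times $t_i$ with $i<\iota$, and he does so exactly when
$\phi_i(X_{t_i-})>w(t_i,X_{t_i-})$. In that case (\ref{between}) gives
$w(t_i)\ge\N\phi_i+\varepsilon$ at $X_{t_i-}$. He chooses the first $\eta$ in
a fixed dense sequence of $V$ with
\[
\phi_i(X_{t_i-}+\eta)+\chi(\eta)<w(t_i,X_{t_i-})-\varepsilon/2 .
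\]
He thus makes at most $n_1$ impulses, each costing at most $2C_0$.

Fix a control $u$ and put $R_i=w(t_i,X_{t_i-})+\Theta_{t_i-}$. Let $\hat X$
and $\hat\Theta$ be $X_{t_i-}$ and $\Theta_{t_i-}$ updated by the executed
impulse of player II at $t_i$, if any. On $\{i<\iota\}$,
\begin{equation}
\phi_i(\hat X)+\hat\Theta+\tfrac\varepsilon2a_i\le R_i.\label{own}
\end{equation}

\emph{Step 2: one period.} Let $\theta$ be the time of the first executed
impulse of player I in $[t_i,t_{i+1})$, with $\theta=t_{i+1}$ if there is
none. Then $X=\tilde X:=X^{t_i,\hat X}$ on $[t_i,\theta)$. Since $w(t_{i+1})$
is Lipschitz and $w(t_{i+1})\ge\M w(t_{i+1})$,
\[
R_{i+1}\le w(t_{i+1},\tilde X_\theta)+\hat\Theta
+C\Big|\int_\theta^{t_{i+1}}b\,\dd r+\int_\theta^{t_{i+1}}\sigma\,\dd W_r\Big|.
\]
The boundedness of $b,\sigma,f$ and (\ref{step}) give
\[
G_{\theta,t_{i+1}}[R_{i+1}]\le
S_{\theta,t_{i+1}}w(t_{i+1})(\tilde X_\theta)+\hat\Theta+C\sqrt\delta\,o_i .
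\]
The variable $o_i$ is $\F_\theta$-measurable. So (\ref{markov}) and
(\ref{own}) show that
\[
\Xi_i=R_i+\sum_{l<i}\big(\tfrac\varepsilon2a_l-C\sqrt\delta\,o_l\big)
\]
satisfies $G_{t_i,t_{i+1}}[\Xi_{i+1}]\le\Xi_i$ on $\{i<\iota\}$. Hence
$G_{t,t_\iota}[\Xi_\iota]\le w(t,x)$.

\emph{Step 3: the payoff.} Player II does not act from $t_\iota$ on, and
$\Phi\ge\M\Phi$. With $A=\{\sum_{l<\iota}o_l=n_2\}$, the choice of $n_1$ gives
\[
G_{t_\iota,T}[\Phi(X_T)+\Theta_T]\le R_\iota+2C_0\one_{\{\iota<k\}}
\le\Xi_\iota+Cn_2\sqrt\delta+2C_0\one_A .
\]
By (\ref{small}),
\[
J\le w(t,x)+Cn_2\sqrt\delta+CP(A|\F_t)^{1/2}.
\]
Counting the costs directly, we also have
$J\le C_0+2C_0n_1-hn_2P(A|\F_t)$. On the event $\{J\ge w(t,x)\}$ this implies
$P(A|\F_t)\le2C_0(1+n_1)/(hn_2)$. Choosing $n_2$ large and then $\delta$
small, independently of $(t,x,u)$, we get
\begin{equation}
J(t,x;u,\beta(u))\le w(t,x)+\varepsilon\quad\text{for all }u.\label{guar}
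\end{equation}
This bounds $V^-$.

\emph{Step 4: the upper value.} We use the usual fixed point argument for
strategies with delay; cf.\ \cite{BCR}. Given $\alpha$, let $v^0$ have no
impulses and set $v^{i+1}=\beta(\alpha(v^i))$. The action of $\beta$ at $t_i$
depends only on impulses before $t_i$. By induction, $v^i$ and $v^{i+1}$ agree
before $t_i$. None of these controls acts at $T$, so
$v^k=\beta(\alpha(v^k))$. Now (\ref{guar}) with $u=\alpha(v^k)$ bounds $V^+$.

\emph{Step 5: the lower bound.} Exchange the players and reverse the
inequalities. The only difference is that an impulse of player I at $t_i$ may
be discarded. On this $\F_{t_i}$-measurable event $\hat X=X_{t_i-}$, so by
Lemma \ref{reg} the analogue of (\ref{own}) fails by at most $C\sqrt\delta$.
The opponent has then acted at $t_i$, and the error is absorbed in
$C\sqrt\delta\,o_i$.\hfill$\Box$

\section{HJBI equation: The upper bound}\label{sec4}

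The HJBI equation of the game is
\begin{equation}
\max\big\{w-\N w,\ \min[-\partial_tw-H(t,x,Dw,D^2w),\ w-\M w]\big\}=0,
\quad w(T)=\Phi,\label{HJBI}
\end{equation}
where
$H(t,x,p,A)=\langle b,p\rangle+\frac12\mathrm{tr}(\sigma\sigma^\top A)
+f(t,x,\sigma^\top p)$.

\begin{definition}
A \emph{viscosity solution} is a bounded uniformly continuous function $w$ on
$[0,T]\times\R^n$ with $w(T)=\Phi$ and the following property. Let
$\psi\in C^{1,2}$, and let $w-\psi$ have a local maximum (resp.\ minimum) at a
point of $(0,T)\times\R^n$. Then the left side of (\ref{HJBI}), with the
derivatives of $\psi$ in place of those of $w$, is $\le0$ (resp.\ $\ge0$) at
that point.
\end{definition}

For bounded costs, $\M$ and $\N$ are not continuous under locally uniform
convergence. We therefore compare sequences of functions and not their limits.

\begin{definition}\label{approx}
An \emph{approximate solution} is a uniformly bounded sequence $(w_j)$ of
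functions on $[0,T]\times\R^n$, uniformly continuous in $x$, with
$w_j(T)=\Phi$. For some modulus $\omega$ and some $\epsilon_j\to0$ we require:

(i) $|w_j(t,x)-w_j(s,y)|\le\omega(|t-s|+|x-y|)+\epsilon_j$;

(ii) $\M w_j-\epsilon_j\le w_j\le\N w_j+\epsilon_j$;

(iii) for each $\kappa>0$ there is $C_\kappa$ such that, for all large $j$,
all $t<s$ and all $x$,
\begin{align*}
w_j(t,x)&\le S_{t,s}w_j(s)(x)+C_\kappa(s-t)^2
&&\text{if }(w_j-\M w_j)(t,x)\ge\kappa,\\
w_j(t,x)&\ge S_{t,s}w_j(s)(x)-C_\kappa(s-t)^2
&&\text{if }(\N w_j-w_j)(t,x)\ge\kappa.
\end{align*}
\end{definition}

\begin{lemma}\label{consist}
Assume \emph{(H1)--(H3)}.

\emph{(a)} Any sequence of schemes with
$\delta,\varepsilon_1,\varepsilon_2\to0$ is an approximate solution.

\emph{(b)} A viscosity solution, viewed as a constant sequence, is an
approximate solution.

\emph{(c)} A uniform limit of an approximate solution is a viscosity solution.
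\end{lemma}

The proof is in Appendix \ref{app}. We now construct the penalty.

\begin{lemma}\label{penalty}
Assume \emph{(H4)}, and let $|\Eq|<R<\infty$ and $\lambda>0$. There is a
convex $\varphi\in C^1([0,\infty))$ with $\varphi(0)=0$, with
$\lambda$-Lipschitz derivative, and with
\begin{equation}
\lambda(\rho-R)^+\le\varphi'(\rho)\le\lambda\rho,\label{slope}
\end{equation}
that has the following property. If $\rho\ge0$ and $r>0$ satisfy
\begin{equation}
m_0(r-s)+\varphi(\rho+s)\ge m(r)+\varphi(\rho)
\quad\text{for all }s\in[-\rho,r],\label{min}
\end{equation}
then $m$ is differentiable at $r$, $m'(r)=\varphi'(\rho)$, and $r\notin\Eq$.
\end{lemma}

\paragraph{Proof}
Choose an open set $O$ with $\Eq\subset O\subset(0,\infty)$, and $a>1$ with
$a|O|\le R$. Put $k(r)=a|O\cap(r,\infty)|$ and define
\[
\varphi'(\rho)=\min\Big\{\lambda\rho,\
\inf_{r>0}\max\big[m'(r),\lambda(\rho-k(r))\big]\Big\}.
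\]
This function is nondecreasing and $\lambda$-Lipschitz, and it satisfies
(\ref{slope}). Set $\varrho(r)=k(r)+m'(r)/\lambda$. For $r'\le r$ we have
$m'(r')\ge m'(r)$. For $r'\ge r$ we have $\lambda(\varrho(r)-k(r'))\ge m'(r)$.
Both are equalities at $r'=r$, so
\begin{equation}
\varphi'(\varrho(r))=m'(r),\qquad r>0.\label{match}
\end{equation}

Suppose that (\ref{min}) holds. Letting $s\downarrow0$ shows that the left
derivative of $m$ at $r$ is at most $\varphi'(\rho)$. If $\rho>0$, letting
$s\uparrow0$ gives $\varphi'(\rho)\le m'(r)$, and for $\rho=0$ this inequality
is trivial. By concavity, $m$ is differentiable at $r$ with derivative
$\varphi'(\rho)$.

Suppose also that $r\in\Eq$, and let $(r_-,r_+)$ be the component of $O$ that
contains $r$. It is bounded.

\emph{Case 1: $\rho\le\varrho(r)$.} For $0<s<r-r_-$ we have
$\rho+s\le\varrho(r-s/a)$. By (\ref{match}),
\[
\varphi'(\rho+s)\le m'(r-s/a)\le m'(r-s).
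\]
So $s\mapsto m(r-s)+\varphi(\rho+s)$ is nonincreasing on $[0,r-r_-]$, and by
(\ref{min}) it is constant there. Hence $m'(r-s/a)=m'(r-s)$ for almost every
such $s$. Since $m'$ is monotone and $a>1$, it is locally constant on
$(r_-,r)$, and $m$ is affine on $[r_-,r]$. By (\ref{tangent}), $c=\chi=m$ on
this interval. As $r_-\notin O$, we must have $r_-=0$. But then
$m(0)+\varphi(\rho+r)=m(r)+\varphi(\rho)$, which contradicts (\ref{min}) at
$s=r$ because $m(0)>0$.

\emph{Case 2: $\rho\ge\varrho(r)$.} For $0<s<r_+-r$ we have
$\rho-s\ge\varrho(r+s/a)\ge0$, and so
\[
\varphi'(\rho-s)\ge m'(r+s/a)\ge m'(r+s).
\]
As in Case 1, (\ref{min}) forces $m$ to be affine on $[r,r_+]$. Then
$r_+\in\Eq\subset O$, which is false.\hfill$\Box$

\medskip
With this penalty, the doubled function can be nearly maximized away from both
obstacles.

\begin{lemma}\label{free}
Assume \emph{(H1)}, \emph{(H3)}, \emph{(H4)} and $\gamma<R<\infty$, and take
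$\varphi$ from Lemma \ref{penalty}. Let $(w_j)$ and $(\tilde w_j)$ be
approximate solutions, fix $t$, and put
\[
\Gamma_j(x,y)=w_j(t,x)-\tilde w_j(t,y)-\varphi(|x-y|).
\]
There are $\kappa>0$ and, along a subsequence, points $(x_j,y_j)$ such that
$\sup\Gamma_j-\Gamma_j(x_j,y_j)\to0$ and
\[
A_j:=(w_j-\M w_j)(t,x_j)\ge\kappa,\qquad
B_j:=(\N\tilde w_j-\tilde w_j)(t,y_j)\ge\kappa .
\]
\end{lemma}

\paragraph{Proof}
We omit $t$ and pass to subsequences freely. Call $(x_j,y_j)$
\emph{maximizing} if $\sup\Gamma_j-\Gamma_j(x_j,y_j)\to0$. Suppose the lemma
is false. Then $\min(A_j,B_j)\to0$ along every maximizing sequence.

\emph{Step 1: two consecutive impulses.} Suppose that $A_j\to0$. Choose
$\xi_j$ with $w_j(x_j+\xi_j)-w_j(x_j)=c(\xi_j)+o(1)$. By (ii),
\[
\tilde w_j(y_j+\xi_j)-\tilde w_j(y_j)\le c(\xi_j)+o(1).
\]
So $(x_j+\xi_j,y_j+\xi_j)$ is maximizing, and the last inequality is an
equality up to $o(1)$. By (\ref{strict}), the new sequence has
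$A_j\ge h-o(1)$, and therefore $B_j\to0$. Symmetrically, a maximizing sequence
with $B_j\to0$ can be translated to one with $A_j\to0$.

We may thus take a maximizing sequence $(x_j,y_j)$ that was obtained by a move
of the first kind. It has $B_j\to0$. Hence there are points $y_j^1,y_j^2$ with
\begin{equation}
\begin{array}{l}
\tilde w_j(y_j)-\tilde w_j(y_j^1)=c(|y_j-y_j^1|)+o(1),\\[2pt]
\tilde w_j(y_j)-\tilde w_j(y_j^2)=\chi(|y_j-y_j^2|)+o(1).
\end{array}\label{tight}
\end{equation}
Let $\rho_j=|x_j-y_j|\to\rho$ and $r_j^i=|y_j-y_j^i|\to r_i\in[0,\infty]$.
Here $\rho<\infty$ by (\ref{slope}), and $r_i>0$ by (i). The left sides of
(\ref{tight}) are bounded, and by (ii) they are at most $m(r_j^i)+o(1)$. So
\begin{equation}
c(r_1)=m(r_1)<\infty,\qquad\chi(r_2)=m(r_2)<\infty,\label{touch}
\end{equation}
and $c,\chi$ may be replaced by $m$ in (\ref{tight}).

\emph{Step 2: reduction to one variable.} Fix $i$ and $s\in(-\rho,r_i)$. Move
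$y_j$ by the distance $|s|$, towards $y_j^i$ if $s\ge0$ and towards $x_j$ if
$s<0$. For large $j$, the resulting point $\hat y_j$ satisfies
$|x_j-\hat y_j|\le\rho_j+s$ and $|\hat y_j-y_j^i|\le r_j^i-s$. By (ii) and
(\ref{tight}),
\[
\tilde w_j(\hat y_j)\le\tilde w_j(y_j)-m(r_j^i)+m(r_j^i-s)+o(1).
\]
Since $\Gamma_j(x_j,\hat y_j)\le\Gamma_j(x_j,y_j)+o(1)$, we get
\[
m(r_j^i-s)+\varphi(\rho_j+s)\ge m(r_j^i)+\varphi(\rho_j)-o(1).
\]
If $r_i<\infty$, this proves (\ref{min}) for $(\rho,r_i)$. The endpoint
$s=-\rho$ follows by continuity, and $s=r_i$ by taking $\hat y_j=y_j^i$. If
$r_i=\infty$, then $m$ is bounded and we get $\varphi(\rho+s)\ge\varphi(\rho)$
for $-\rho<s<0$. In that case $\varphi'(\rho)=0$.

\emph{Step 3: the contradiction.} Suppose that $\varphi'(\rho)>0$. Then $r_1$
and $r_2$ are finite, and by Lemma \ref{penalty} $m$ has the same derivative
at both. So it has the same tangent line at both. By (\ref{tangent}) and
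(\ref{touch}), $c(r_2)\le m(r_2)=\chi(r_2)$. Thus $r_2\in\Eq$, contrary to
Lemma \ref{penalty}.

Suppose that $\varphi'(\rho)=0$. Either $r_1=\infty$, or $m$ has a horizontal
tangent at $r_1$. In both cases (\ref{touch}) and (\ref{tangent}) give
$c(\infty)=m(\infty)<\infty$. In the same way $\chi(\infty)=m(\infty)$. Then
$\gamma=\infty$, contrary to the assumption.\hfill$\Box$

\medskip
Set $C_*=1$ if $b$ and $\sigma$ do not depend on $x$, and
$C_*=(4+16KT)e^{KT}$ otherwise.

\begin{proposition}\label{compare}
Assume \emph{(H1)}, \emph{(H3)}, \emph{(H4)} and $\gamma<\infty$. Any two
approximate solutions satisfy
\[
\limsup_j\|w_j(t_0)-\tilde w_j(t_0)\|\le C_*\,\gamma\,\ell(t_0),
\qquad t_0\in[0,T].
\]
\end{proposition}

\paragraph{Proof}
By symmetry it suffices to bound
$\limsup_j\sup_x(w_j-\tilde w_j)(t_0,x)$. Pass to a subsequence that attains
this upper limit. Take $R>\gamma$, $\lambda>0$ and $\varphi$ as above, and put
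\[
g_j(t)=\sup_{x,y}\big[w_j(t,x)-\tilde w_j(t,y)-\varphi(|x-y|)\big].
\]
By (i), a further subsequence converges uniformly to a continuous function
$g$. It is enough to bound $g(t_0)$. By (\ref{slope}),
\[
g(T)\le\sup_{\rho\ge0}\big[L_\Phi\rho-\tfrac\lambda2((\rho-R)^+)^2\big]
=L_\Phi R+\frac{L_\Phi^2}{2\lambda}.
\]

Fix $t\in[t_0,T)$. Take $\kappa$ and $(x_j,y_j)$ from Lemma \ref{free}, with
$|x_j-y_j|\to\rho$. Let $s>t$ and $\Delta=X^{t,x_j}-X^{t,y_j}$. By (iii) and
(\ref{lin}),
\[
w_j(t,x_j)-\tilde w_j(t,y_j)\le g_j(s)
+\E^Q\Big[\varphi(|\Delta_s|)+L_f\int_t^s|\Delta_r|\dd r\Big]
+2C_\kappa(s-t)^2 .
\]
The gradient of $z\mapsto\varphi(|z|)$ is $\lambda$-Lipschitz and vanishes at
$0$. Expanding at $\Delta_t$, using (\ref{flow}) and letting $j\to\infty$, we
obtain
\[
g(t)\le g(s)+(s-t)(L_f\rho+2K\lambda\rho^2)+O((s-t)^2).
\]
This is a lower bound for the lower right Dini derivative of $g$ at $t$.
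Suppose that $\rho\le\bar\rho$ for every $t\in[t_0,T)$. Since $g$ is
continuous, it follows that
\begin{equation}
g(t_0)\le L_\Phi R+\frac{L_\Phi^2}{2\lambda}
+(T-t_0)(L_f\bar\rho+2K\lambda\bar\rho^2).\label{gbound}
\end{equation}

Let $b$ and $\sigma$ be independent of $x$, so that $K=0$. The functions
$w_j,\tilde w_j$ are uniformly bounded, so $\varphi(\rho)\le C$ with $C$
independent of $\lambda$. By (\ref{slope}) we may take
$\bar\rho=R+C\lambda^{-1/2}$. Letting $\lambda\to\infty$ and then
$R\downarrow\gamma$ gives the bound $\gamma\ell(t_0)$.

In general, suppose first that one of the two sequences consists of schemes.
On $[t_0,T]$ these are $L$-Lipschitz in $x$, for any $L>e^{KT}\ell(t_0)$.
Moving the corresponding point of $(x_j,y_j)$ towards the other shows that
$\varphi'(\rho)\le L$. With $\lambda=L/R$, (\ref{slope}) allows
$\bar\rho=2R$, and (\ref{gbound}) gives $g(t_0)\le(2+8KT)LR$. This yields the
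claim with $C_*/2$. Two arbitrary approximate solutions are then compared
through a sequence of schemes.\hfill$\Box$

\begin{theorem}\label{upper}
Assume \emph{(H1)}, \emph{(H3)}, \emph{(H4)} and $\gamma<\infty$. Then
\[
|V^+(t,x)-V^-(t,x)|\le C_*\,\gamma\,\ell(t),\qquad(t,x)\in[0,T]\times\R^n,
\]
and the same bound holds for the difference of any two viscosity solutions of
\emph{(\ref{HJBI})}. If $\gamma=0$, there is exactly one viscosity solution
$w$, and $V^+=V^-=w$.
\end{theorem}

\paragraph{Proof}
Proposition \ref{sandwich} with $\varepsilon=1/j$ and Lemma \ref{consist}(a)
give approximate solutions $(\underline w_j)$ and $(\overline w_j)$ with
\begin{equation}
\underline w_j-1/j\le V^\pm\le\overline w_j+1/j.\label{encl}
\end{equation}
The two bounds now follow from Proposition \ref{compare} and Lemma
\ref{consist}(b).

Let $\gamma=0$. Applying Proposition \ref{compare} to any two subsequences of
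$(\overline w_j)$ shows that $\overline w_j(t)$ is uniformly Cauchy for each
$t$. By (i) the convergence is also uniform in $t$. The limit is a viscosity
solution by Lemma \ref{consist}(c), and $(\underline w_j)$ has the same
limit.\hfill$\Box$

\section{Games without a value: The lower bound}\label{sec5}

We first show that a player who uses a strategy can keep the state out of a
contact set of his obstacle, at a net cost that does not depend on the running
payoff.

\begin{lemma}\label{evict}
Assume \emph{(H1)} and \emph{(H2)}. Let $B\subset\R^n$ be closed and
$\varepsilon>0$. Suppose that some $\Psi\in\K$, not necessarily continuous,
satisfies $\Psi=\N\Psi$ on the open $\varepsilon$-neighbourhood of $B$. Then
there is a constant $C$ such that, for all $(t,x)$ and $\delta>0$, player II
has a strategy that guarantees
\[
\int_t^T\one_B(X_s)\dd s\le\delta,\qquad\E[\Theta_T|\F_t]\le C
\]
against every control. If instead $\Psi=\M\Psi$ on that neighbourhood, the
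same holds for player I, with $\E[\Theta_T|\F_t]\ge-C$.
\end{lemma}

\paragraph{Proof}
\emph{Step 1: regularization.} Replace $\Psi$ by
$\inf_y[\Psi(\cdot+y)+a|y|^2]$, with $a$ so large that only
$|y|<\varepsilon/2$ matters. The new $\Psi$ belongs to $\K$ and is Lipschitz
and semiconcave. Exchanging two infima shows that $\Psi=\N\Psi$ on the open
$\varepsilon/2$-neighbourhood $B'$ of $B$.

\emph{Step 2: the strategy.} Put $s_0=t$ and, for $k\ge1$,
\[
\theta_k=\inf\{s\ge s_{k-1}:X_s\in B\},\qquad s_k=\theta_k+2^{-k}\delta .
\]
Player II acts at $s_k$ if $s_k<T$ and $X_{s_k-}\in B'$. He uses the first
$\eta$ in a fixed dense sequence of $V$ with
\begin{equation}
\Psi(X_{s_k-}+\eta)+\chi(\eta)<\Psi(X_{s_k-})+2^{-k}h.\label{reply}
\end{equation}
By (\ref{strict}), $\Psi<\N\Psi$ at the landing point, which is therefore
outside $B'$. The rule depends only on the past of $X$, so it is
nonanticipative.

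Suppose that $k\ge1$ and $\theta_{k+1}<T$. Then $X_{\theta_{k+1}}\in B$. If
the opponent has no impulse in $[s_k,\theta_{k+1}]$, then $X_{s_k}\notin B'$,
and the process $\int b\,\dd r+\int\sigma\,\dd W$ moves by at least
$\varepsilon/2$ over that interval. Stop this process at $T\wedge\sup_ks_k$,
and let $\Upsilon$ be its H\"older seminorm of order $1/3$. By Kolmogorov's
criterion, $\Upsilon$ has moments of all orders. The intervals
$[s_k,\theta_{k+1}]$ are disjoint, so
\begin{equation}
\#\{k:\theta_k<T\}\le1+\mu+T(2\Upsilon/\varepsilon)^3,\label{count}
\end{equation}
where $\mu\in L^2$ is the number of impulses of the opponent. The costs in
(\ref{reply}) are bounded, so the response is admissible. Before $T$, the
state is in $B$ only during the intervals $[\theta_k,s_k)$, whose total length
is at most $\delta$.

\emph{Step 3: the net cost.} An impulse of player I does not increase
$\Psi(X)+\Theta$, because $\Psi\ge\M\Psi$. The impulse of player II at $s_k$
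increases it by at most $2^{-k}h$. The mollifications of $\Psi$ have uniformly
bounded gradients, and their Hessians are uniformly bounded above. Apply
It\^o's formula to them and pass to the limit, which is allowed because the
number of jumps is integrable. We get
\[
\E[\Psi(X_T)+\Theta_T|\F_t]\le\Psi(x)+CT+h,
\]
which proves the claim.

For player I, use a sup-convolution and reverse the inequalities. If his
impulse at $s_k$ is discarded, then the opponent has an impulse in
$[s_k,\theta_{k+1}]$, so (\ref{count}) still holds.\hfill$\Box$

\medskip
Next we construct functions with large contact sets. For $D>0$ put
\[
\pi(x)=\operatorname{dist}(x_1,2D\mathbb Z),\qquad
d_0=|\{c<\chi\}\cap[0,D]|,\qquad d_1=|\{c\le\chi\}\cap[0,D]|.
\]
Note that $d_1-d_0=|\Eq\cap[0,D]|$.

\begin{lemma}\label{profile}
Under \emph{(H4)} there are $\Psi,\tilde\Psi\in\K$ with $\Psi=\N\Psi$ on
$\{\pi>d_0\}$ and $\tilde\Psi=\M\tilde\Psi$ on $\{\pi<d_1\}$.
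\end{lemma}

\paragraph{Proof}
Let $E_-=\{c<\chi\}\cap[0,D]$ and $E_+=[0,D]\setminus E_-$. For $r\in[0,D]$
put
\[
p(r)=d_0-|E_-\cap[0,r]|,\qquad q(r)=d_0+|E_+\cap[0,r]|.
\]
Then $q(r)-p(r)=r$. The range of $p$ is $[0,d_0]$ and that of $q$ is
$[d_0,D]$. Define a nondecreasing function $\psi$ on $[0,D]$ by
\[
\psi(p(r))=-\int_{E_-\cap[0,r]}m',\qquad
\psi(q(r))=m(0)+\int_{E_+\cap[0,r]}m'\quad\text{if }q(r)>d_0 .
\]
This is consistent, since each integral is constant wherever the corresponding
argument is.

We claim that $\psi(y)-\psi(y')\le m(y-y')$ for $y'\le y$. If both points lie
in $[0,d_0]$, or both in $(d_0,D]$, the difference is $\int_Am'$ for a set $A$
of measure $y-y'$. This is at most $m(|A|)$, because $m'$ is nonincreasing.

Otherwise $y=q(r)>d_0$ and $y'=p(r')$. Let $A$ be the part of $E_-$ between
$r$ and $r'$. Take the upper sign if $r'\ge r$ and the lower sign if $r'<r$.
Then $y-y'=r\pm|A|$, and the monotonicity of $m'$ gives
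\[
\psi(y)-\psi(y')=m(r)\pm\int_Am'\le m(r\pm|A|).
\]
This proves the claim. Since $\pi$ is $1$-Lipschitz, $\Psi=\psi\circ\pi$
belongs to $\K$.

Let $\pi(x)>d_0$, and let $r$ be the least number with $q(r)=\pi(x)$. The
closed set $E_+$ meets every left neighbourhood of $r$, so $m(r)=\chi(r)$. One
of the two impulses $\eta=\pm re_1$ satisfies $\pi(x+\eta)=p(r)$. For it,
$\Psi(x)=\Psi(x+\eta)+\chi(r)$. Hence $\Psi(x)=\N\Psi(x)$.

Finally, let $\Psi^*$ be the function constructed with $c$ and $\chi$
exchanged. Its contact set contains $\{\pi>D-d_1\}$. Since
$\pi(x+De_1)=D-\pi(x)$, we can take
$\tilde\Psi(x)=-\Psi^*(x+De_1)$.\hfill$\Box$

\begin{theorem}\label{lower}
Assume \emph{(H1)} and \emph{(H4)}, and let $0<\gamma_0<\gamma$. There are a
smooth $F:\R^n\to[0,1]$ with $\operatorname{Lip}F\le1/\gamma_0$ and a constant
$C$ such that, for every $\Lambda>0$, the game with $f=\Lambda F(x)$ and
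$\Phi=0$ satisfies
\begin{equation}
V^-(t,x)\le C,\qquad V^+(t,x)\ge\Lambda(T-t)-C\qquad\text{for all }(t,x).
\label{gap}
\end{equation}
If $b$ and $\sigma$ do not depend on $x$ and $\gamma_0<|\Eq|$, then
\emph{(\ref{HJBI})} has a viscosity solution that obeys the first bound, and
one that obeys the second.
\end{theorem}

\paragraph{Proof}
Suppose first that $\gamma_0<|\Eq|$. Choose $D$ and $\varepsilon>0$ with
$d_1-d_0>\gamma_0+2\varepsilon$. Let $F$ be a smooth function of $\pi$, with
values in $[0,1]$ and slope at most $1/\gamma_0$, that equals $0$ for
$\pi\le d_0+\varepsilon$ and $1$ for $\pi\ge d_1-\varepsilon$. Then
\[
1-\one_{\{\pi\le d_1-\varepsilon\}}\le F\le\one_{\{\pi\ge d_0+\varepsilon\}},
\qquad J=\E\Big[\Lambda\int_t^TF(X_s)\dd s+\Theta_T\,\Big|\,\F_t\Big].
\]
By Lemma \ref{profile}, we may apply Lemma \ref{evict} to player II with the
set $\{\pi\ge d_0+\varepsilon\}$, and to player I with the set
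$\{\pi\le d_1-\varepsilon\}$. Letting $\delta\to0$ gives (\ref{gap}).

If $b$ and $\sigma$ do not depend on $x$, the schemes in (\ref{encl}) depend
only on $(t,x_1)$ and are $2D$-periodic in $x_1$. By Lemma \ref{reg} they
converge uniformly along a subsequence. By Lemma \ref{consist}(c), the two
limits are the required solutions.

It remains to treat the case $c(\infty)=\chi(\infty)<\infty$. Take $d_0=0$ and
any $d_1>\gamma_0+2\varepsilon$. Since $m_0$ is bounded, nondecreasing and
subadditive, the functions
\[
\Psi(x)=-m_0(x_1^-),\qquad\tilde\Psi(x)=m_0((x_1-d_1)^+)
\]
belong to $\K$. Jumps along $\mp e_1$ of length tending to infinity show that
$\Psi=\N\Psi$ on $\{x_1>0\}$ and $\tilde\Psi=\M\tilde\Psi$ on $\{x_1<d_1\}$.
Now repeat the first paragraph with $x_1$ in place of $\pi$.\hfill$\Box$

\medskip
We can now state the main result.

\begin{theorem}\label{exact}
Assume \emph{(H1)} and \emph{(H4)}.

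\emph{(a)} The equality $V^+=V^-$ holds for all $(f,\Phi)$ satisfying
\emph{(H3)} if and only if $\gamma=0$.

\emph{(b)} If $b$ and $\sigma$ do not depend on $x$, then \emph{(\ref{main})}
holds for every $t<T$ and $x\in\R^n$. The supremum is over all $(f,\Phi)$
satisfying \emph{(H3)} with $\ell(t)>0$.
\end{theorem}

\paragraph{Proof}
Theorem \ref{upper} gives sufficiency in (a) and the inequality $\le$ in (b).
The data of Theorem \ref{lower} have $\ell(t)\le\Lambda(T-t)/\gamma_0$, so for
large $\Lambda$
\[
\frac{V^+(t,x)-V^-(t,x)}{\ell(t)}\ge
\gamma_0\Big(1-\frac{2C}{\Lambda(T-t)}\Big)>0 .
\]
This gives necessity in (a). Letting $\Lambda\to\infty$ and then
$\gamma_0\uparrow\gamma$ completes (b).\hfill$\Box$

\begin{remark}
Let $c(r)=c_0+c_1r$ and $\chi(r)=\chi_0+\chi_1r$, with $c_0,\chi_0>0$ and
$c_1,\chi_1\ge0$. Then $\gamma=0$ unless $c\equiv\chi$, even when the two
graphs cross and create a free loop.

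Every compact $A\subset(0,\infty)$ occurs as $\Eq$ for smooth costs. Take
$c(r)=\sqrt{1+r}$ and $\chi=c+q$, where $q\ge0$ is smooth, vanishes exactly on
$A$, and satisfies $|q''|\le|c''|$. A sum of sufficiently small bump functions
provides such a $q$. Then $\gamma=|A|$.
\end{remark}

Finally we return to the setting of \cite{Zh}. Its assumptions (A1)--(A4) ask
for bounded Lipschitz coefficients, cones $U\subset V$, and a generator
strictly increasing in $y$. For costs constant in time, they also ask for
positive lower bounds, for the inequality on $\chi$ in (H2), and for
(\ref{cosso}) with $y_1,z,y_2\in U$.

\begin{proposition}\label{example}
Let $n=d=1$, and let $b,\sigma$ satisfy \emph{(H1)}. Take $U=[0,\infty)$,
$V=\R$, $\Phi=0$ and
\[
c\equiv3,\qquad\chi(\eta)=2+\min(\eta^-,1),\qquad
f=\Lambda\min((x-1)^+,1)+\arctan y .
\]
These data satisfy \emph{(A1)--(A4)} of \cite{Zh}. For each $t<T$ and all
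large $\Lambda$, we have $V^-(t,x)<V^+(t,x)$ for every $x$.
\end{proposition}

\paragraph{Proof}
We have $2\le\chi\le3$, and $\chi=2$ on $U$. So (H2) holds with $h=1$, as does
(\ref{cosso}) for $z\in U$. The other assumptions are clear.

Let $\Psi(x)=3\min((x+1)^+,1)$. It is nondecreasing, and its increment over a
distance $r$ is at most $3\min(r,1)\le\chi(-r)\le c(r)$. Hence $\Psi\in\K$. A
jump to $-1$ shows that $\Psi=\N\Psi$ on $[0,\infty)$. A jump to $0$ shows
that $\Psi=\M\Psi$ on $(-\infty,-1]$.

Apply Lemma \ref{evict} to player II with $\Psi$ and $B=[1,\infty)$, and to
player I with $\Psi(\cdot-4)$ and $B=(-\infty,2]$. Taking conditional
expectations in (\ref{BSDE}) shows that the term $\arctan y$ changes $J$ by at
most $2T$. So (\ref{gap}) holds with $C$ independent of
$\Lambda$.\hfill$\Box$

\begin{remark}
The conclusion is the same under the admissibility convention of \cite{Zh}.
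The costs in Proposition \ref{example} are bounded, and by (\ref{count}) our
strategies answer an integrable number of impulses with an integrable number.
\end{remark}

\section{Concluding remarks}\label{sec6}

For isotropic concave costs, and payoffs satisfying (H3), the coupling
inequality (\ref{cosso}) can be weakened to $\gamma=0$ and no further. Free
loops obstruct the existence of a value only through the measure of the set of
their lengths. For state-independent dynamics, and costs without a common
finite limit, this measure is the sharp constant in the bound on $V^+-V^-$.

We have not determined the best constant when $b$ or $\sigma$ depends on the
state. The upper bound also leaves open time-dependent costs, anisotropic
costs, proper cones, and generators that depend on $y$.

\appendix

\section{The Proof of Lemma \protect\ref{consist}}\label{app}

In (iii) we prove the first inequality, the second being symmetric. If
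$(w_j-\M w_j)(t,x)\ge\kappa$ and $j$ is large, then (i) gives
$r_0=r_0(\kappa)\in(0,1)$ such that
\begin{equation}
(w_j-\M w_j)(r,y)\ge\kappa/2\qquad
\text{for }|r-t|\le r_0,\ |y-x|\le r_0.\label{cyl}
\end{equation}
By boundedness, it is enough to consider $s-t\le r_0$.

\paragraph{Proof of (a)}
Properties (i) and (ii) follow from Lemma \ref{reg} and from $w(t_i)\in\K'$.
At a grid time in the cylinder (\ref{cyl}), and for small $\delta$,
\[
\M\phi_i\le\M w(t_i)+C\sqrt\delta<w(t_i).
\]
So (\ref{between}) gives $w(t_i)\le\phi_i$ there. Let $\theta$ be the minimum
of $s$ and the exit time of $X=X^{t,x}$ from the ball of radius $r_0$ about
$x$. Applying (\ref{markov}) on successive grid intervals yields
$w(t,x)\le G_{t,\theta}[w(\theta,X_\theta)]$. Moreover,
\[
w(\theta,X_\theta)\le S_{\theta,s}w(s)(X_\theta)+C\one_{\{\theta<s\}},\qquad
P(\theta<s)\le Cr_0^{-8}(s-t)^4 .
\]
Now (\ref{markov}) and (\ref{small}) give (iii).\hfill$\Box$

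\paragraph{Proof of (b)}
Property (i) is clear, and $\M w$ and $\N w$ are continuous. The points at
which $w$ can be tested from above are dense, and so are those at which it can
be tested from below. Hence $w\le\N w$ everywhere, and $w\ge\M w$ on
$\{w<\N w\}$.

Fix the time and suppose that $w(x)=\N w(x)$. For $0<a<h$, choose $\eta$ with
$w(x+\eta)+\chi(\eta)\le w(x)+a$. By (\ref{strict}), $w<\N w$ at $x+\eta$. So
for every $\xi\in U$,
\[
w(x+\xi)\le w(x+\eta+\xi)+\chi(\eta)\le w(x+\eta)+c(\xi)+\chi(\eta)
\le w(x)+c(\xi)+a .
\]
Letting $a\to0$ proves (ii).

In the cylinder (\ref{cyl}), $w$ is a viscosity subsolution of
$-\partial_tw-H=0$. The function $\hat w(r,y)=S_{r,s}w(s)(y)$ is a continuous
viscosity solution of this equation, by the nonlinear Feynman-Kac formula
\cite{PP,KPQ}. Put
\[
q=|y-x|^2+a_1(s-r),\qquad\psi=a_2q^2 .
\]
For $|y-x|\le1$ we have $-\partial_r\psi=2a_1a_2q$ and
$|D\psi|+|D^2\psi|\le Ca_2q$. So $\hat w+\psi$ is a supersolution when $a_1$
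is large. It dominates $w$ at $r=s$, and also on $|y-x|=r_0$ when
$a_2r_0^4\ge2\|w\|+T\|f\|$.

By the comparison theorem on bounded cylinders \cite[Theorem 8.2]{CIL}, a
subsolution that lies below a supersolution on the parabolic boundary does so
inside. Its structure condition holds because $b,\sigma,f$ are Lipschitz. Thus
$w(t,x)\le\hat w(t,x)+a_2a_1^2(s-t)^2$, which is (iii).\hfill$\Box$

\paragraph{Proof of (c)}
The limit $w$ is bounded and uniformly continuous, and $\M w\le w\le\N w$.
Suppose that $w>\M w$ at $(t,x)$ and that $\psi$ touches $w$ from above there.
We may assume that $\psi\ge w$ everywhere and that $\psi$ and its derivatives
are bounded. Passing to the limit in (iii) gives
\[
\psi(t,x)\le S_{t,s}\psi(s)(x)+C(s-t)^2 .
\]
Let $F=\partial_t\psi+H(\cdot,\cdot,D\psi,D^2\psi)$ and $X=X^{t,x}$. By
It\^o's formula, $\psi(r,X_r)$ solves the BSDE with generator
$f(r,X_r,\cdot)-F(r,X_r)$. Linearizing in $z$ gives, for some $Q$ with kernel
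bounded by $L_z$,
\[
S_{t,s}\psi(s)(x)-\psi(t,x)=\E^Q\int_t^sF(r,X_r)\dd r=(s-t)\big(F(t,x)+o(1)\big).
\]
Hence $F(t,x)\ge0$, which is the subsolution inequality. The supersolution
inequality on $\{w<\N w\}$ is symmetric. At the remaining points, the required
inequality follows from $\M w\le w\le\N w$ alone.\hfill$\Box$

\end{document}
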